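\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{A Polynomial Sample Barrier for One-Pass Embedding Optimizers with Sparse Updates in CTR Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Sample Barrier for One-Pass Embedding Optimizers}
\institute{}
\maketitle

\begin{abstract}
Optimizers for click-through rate models, such as \textsc{Adagrad}, \textsc{Adam} and their sparse group lasso versions, let an example act only on a dense network and on the embedding rows of its own features. We prove that this access pattern is by itself an obstacle to learning. Consider one pass over independent examples with a fixed number of independent fields, $d$ features per field, rows of $m$ bits and dense weights of $M$ bits, where $L\asymp m+M+\log d$ is $o(d)$. Suppose that the features are equally frequent and carry random latent types, and that the label is independent of the types in any $k-1$ fields, $k\ge3$. Then every such optimizer, with every network, needs $\Omega\big(d\,(d/L)^{(k-2)/(k-1)}\big)$ examples before its predictions have constant correlation with the label. For a product of three hidden signs this is $\Omega(d^{3/2}/\sqrt L)$, although $O(d\log d)$ examples determine the product. The bound is unconditional, and it rules out \textsc{Adagrad}-type regret for these optimizers on cubic models. We prove it for arbitrary feature frequencies. For noiseless products, if the dense weights may be computed from the whole history, we give a matching algorithm under uniform and Zipf frequencies. In particular, for Zipf exponent $a\in[0,1)$ and $L=d^{o(1)}$, a product of $k\ge2$ signs can be learned from $d^{1+o(1)}$ examples exactly when $k=2$ or $a\ge1-1/k$.
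\end{abstract}

\section{Introduction}
\label{sec:1}

A model for click-through rate (CTR) prediction consists of a very large embedding table, with one row per categorical feature, and a much smaller dense network. The network is there to express interactions between features. Training is often done in one pass over a stream: the rows of an example are fetched, a prediction is made, and the same rows are written back. Much effort has gone into better networks and better update rules within this scheme.

In this paper we show that the scheme has a limit which no choice of network or update rule removes. When the feature frequencies are not too skewed, a pure interaction of three or more fields cannot be learned until the average feature has been seen polynomially many times in the vocabulary size. This section reviews the optimizers in question and the known lower bounds, and then describes our results.

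\subsection{Optimization Methods for Embedding Tables}

The regret of \textsc{Adagrad} \cite{adagrad} adapts to sparse data. For convex losses on one-hot features, with bounded gradients and a bounded domain, it is of order
\begin{equation}
\sum_{\text{features } i}\sqrt{N_i},
\label{eq:adagrad}
\end{equation}
where $N_i$ counts the appearances of feature $i$. So a large constant number of appearances per feature already makes the average regret small.

Yue et al.\ \cite{source} add the sparse group lasso to \textsc{Adagrad}, \textsc{Adam} \cite{adam} and related methods, which lets them delete whole rows during training. Their regret analysis assumes convexity. Their experiments train non-convex networks for one epoch, among them a Deep \& Cross Network (DCN) \cite{dcn} with two cross layers, and they leave the non-convex theory open.

For pairwise interactions there are positive results. With $d$ features and $T$ rounds, regret $\tilde O(\sqrt{dT})$ against products of two signs is attainable in polynomial time \cite{hks}. In the related problem of online PCA, Oja's rule with a fixed step size can have linear regret \cite{ojalinear}, but nearly optimal regret is possible with linear memory \cite{pcalinear}. The failure of one update rule, as in \cite{ojalinear,hidden}, therefore says little about the others.

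\subsection{Lower Bounds for Higher-Order Interactions}

Learning a product of hidden signs is a planted constraint satisfaction problem, and also a rank-one tensor completion problem. For order three with noise, about $d^{3/2}$ samples suffice in polynomial time, and this is optimal under a conjecture on refuting random formulas \cite{barakmoitra}. The closest unconditional bounds are of three kinds.
\begin{enumerate}[a)]
\item Bounds for particular dynamics treat online SGD \cite{bgj}, or general first-order methods run for a bounded number of iterations on Gaussian data \cite{gfom}.
\item Statistical query bounds \cite{fpv} limit what is extracted from each example. An embedding row can store examples verbatim, and SGD on suitably designed networks is more powerful than statistical queries \cite{abbesandon}.
\item Memory--sample tradeoffs \cite{raz,gkr,dudejahsu} limit the total memory. A table with $O(\log^2 d)$ bits per row can hold $O(d\log d)$ examples, which determine a noiseless product. Hence no argument based on total memory alone gives a polynomial gap in our setting.
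\end{enumerate}
That power-law frequencies can make a product of hidden signs easier for gradient methods was observed in \cite{powerlaw}.

\subsection{Motivation}

The optimizers of \cite{source} differ in their formulas, but they share one property: information enters a row only when that row occurs in an example. We keep this property and drop all others. We call the result a \emph{row-local optimizer}. It may apply arbitrary functions to the rows it has fetched. Its dense weights may be chosen before each example by a party with unlimited memory and computing power, who even knows the true model. The only size limits are $m$ bits per row and $M$ bits of dense weights.

Theorem~\ref{thm:lower} bounds from below the number of examples that any such optimizer needs. It holds for every frequency profile and for click models with finitely many latent types. Theorem~\ref{thm:upper} gives an algorithm for noiseless products whose cost is governed by the same quantity. Table~\ref{tab:rates} shows the outcome for three fields. To our knowledge, this is the first unconditional polynomial sample gap that holds for all update rules and all networks on an embedding table.

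\begin{table}[t]
\centering
\caption{Examples needed to learn a noiseless product of three hidden signs when the feature of rank $g$ has frequency proportional to $g^{-a}$. Factors $d^{o(1)}$ are omitted, and $m,M$ are as in Corollary~\ref{cor:zipf}.}
\label{tab:rates}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lccc}
\toprule
\textbf{Learner} & $0\le a\le\frac12$ & $\frac12\le a\le\frac23$ & $\frac23\le a<1$\\
\midrule
Unrestricted & $d$ & $d$ & $d$\\
Best row-local optimizer & $d^{(3-a)/2}$ & $d^{5(1-a)/(3-2a)}$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

There are two difficulties. The table as a whole may determine the hidden types almost at once, so its information content is not a useful measure of progress. Also, under uniform frequencies a row can depend on all other rows after $O(\log d)$ visits, so arguments based on tree-like neighborhoods stop there. We measure instead how well the types can be recovered by a \emph{decoder} that has a short description and looks at one row at a time. We show that a good decoder can be carried backward in time, with few modifications, until it becomes a good decoder for the initial table. No such decoder exists.

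The proof borrows the telescoping used for XOR lemmas \cite{gnw}, the energy increment of regularity lemmas \cite{ttv}, and union bounds over short descriptions \cite{dwork}. The algorithm uses the peeling rule of erasure decoding \cite{luby}.

\subsection{Outline of Contents}

Section~\ref{subsec:notation} defines the data model. Section~\ref{sec:2} defines row-local optimizers and gives examples. Section~\ref{sec:3} states the lower and upper bounds and their consequences. Section~\ref{sec:4} discusses their scope, and Section~\ref{sec:5} concludes. All proofs are in Appendices~\ref{app:lower}--\ref{app:additional}.

\subsection{Notations and Technical Background}
\label{subsec:notation}

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, and $x^{(\alpha)}$ for coordinate $\alpha$ of a vector $x$.

There are $F$ fields with $d\ge2$ features each. The feature of rank $g$ in field $f$ is denoted by $(f,g)$. It has frequency $p_g$, where $p_1\ge\dots\ge p_d>0$ and $\sum_gp_g=1$. We define
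\begin{equation}
\mu_s=\sum_{g\le s}p_g,\qquad
\sigma_s=\sum_{g>s}p_g^2,\qquad
T_s(L)=\frac{\mu_s}{L\,p_s^2+\sigma_s\,\mu_s^{k-1}},
\label{eq:Ts}
\end{equation}
with $k$ as below and $\mu_s=1$ for $s>d$. Note that $sp_s\le\mu_s$, $\mu_{2s}\le2\mu_s$ and $\sigma_s\le p_s$.

A \emph{click model} consists of a distribution $\nu$ with full support on a finite set $\Xi$ of types, and a law $P(y\mid\alpha_1,\dots,\alpha_F)$ of a label $y\in\{-1,1\}$ given $F$ types. Before training, each feature receives an independent type $\xi_{f,g}\sim\nu$. In each round, ranks $g_1,\dots,g_F$ are drawn from $p$, independently of each other, of the types and of the past. The label is then drawn from $P(\cdot\mid\xi_{1,g_1},\dots,\xi_{F,g_F})$.

For $A\subseteq[F]$ and $\alpha\in\Xi^A$, let $P(y\mid\alpha)$ be the probability of $y$ when the types outside $A$ are drawn from $\nu$. For $A=\emptyset$ we write $P(y)$. We assume $P_{\min}=\min_yP(y)>0$ and put $\bar y=\sum_yyP(y)$. The model has \emph{order at least $k$}, where $2\le k\le F$, if
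\[
P(y\mid\alpha)=P(y)\qquad\text{whenever }\alpha\in\Xi^A\text{ and }|A|<k .
\]
This is the analogue of the distribution complexity of \cite{fpv}.

The basic example is the \emph{$k$-product}. Here $F=k$, the types are uniform signs, and $y=\prod_f\xi_{f,g_f}$. A DCN with two cross layers represents the $3$-product exactly. Indeed, the layers $z_{l+1}=z_0\langle z_l,c_l\rangle+z_l$ give $z_2=z_0(1+\langle z_0,c_0\rangle)(1+\langle z_0,c_1\rangle)$. Take the embeddings $z_0=(\xi_{1,g_1},\,\xi_{2,g_2}-1,\,\xi_{3,g_3}-1)$, let $c_0,c_1$ be the second and third unit vectors, and read the first coordinate of $z_2$.

\section{Algorithm}
\label{sec:2}

\subsection{Row-Local Optimizers}

Each feature owns a row of $m$ bits. A \emph{record} is a triple consisting of a field, a rank and a row content. A \emph{row-local optimizer with parameters $(m,M)$} is any instance of Algorithm~\ref{alg:generic}.

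\begin{algorithm}[htbp]\small
\caption{Generic framework of row-local optimizers}
\label{alg:generic}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} initial rows, prediction maps $\Pi_t$, update maps $U_{t,f}$
\FOR{$t=1,2,\dots$}
\STATE choose a dense state $w_t\in\{0,1\}^M$
\STATE draw $g_1,\dots,g_F$ and fetch the records $v=(v_1,\dots,v_F)$ of these features
\STATE predict $\hat y_t=\Pi_t(v,w_t)\in[-1,1]$ and observe the label $y_t$
\STATE for each $f\in[F]$, overwrite the row of $(f,g_f)$ with $U_{t,f}(v,w_t,y_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The inputs in line 1 are arbitrary. They may be random, provided that they are independent of the types and the examples. The state $w_t$ may depend in any way on these inputs, on earlier rounds and on the types, but it is chosen before example $t$ is drawn. Let $\cF_t$ be the $\sigma$-field generated by the inputs, the types, the first $t$ examples and $w_1,\dots,w_{t+1}$.

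\subsection{Concrete Examples}

\subsubsection*{\textsc{Group Adam} and \textsc{Group Adagrad}}

Run either optimizer of \cite{source} in finite precision, with each embedding vector as one group and with step sizes fixed in advance. The network may be any function of the embeddings of one example. The dense state consists of the dense weights. A row holds the embedding, the matching blocks of the optimizer's accumulators, and the time of its last visit.

Between visits a row has zero gradient. Its moments may decay and its embedding may move, but this evolution depends only on the stored values and the time, so it can be replayed at the next visit. Thus these optimizers are row-local, with rows of $O(r)$ machine words for embedding dimension $r$. Mini-batches are covered by storing a partial gradient sum in each row. The same reasoning applies to \textsc{Group Momentum}, \textsc{Group AMSGrad} and the unregularized methods. A final magnitude pruning step is covered by adding its threshold to the dense state.

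\subsubsection*{\textsc{Peeling}}

Algorithm~\ref{alg:peeling} is designed for the $k$-product. A row holds a value in $\{-1,0,1\}$, so $m=2$. We call a feature \emph{known} if its value is nonzero, and write $\lambda_f$ for the total frequency of the known features in field $f$.

\begin{algorithm}[htbp]\small
\caption{One round of \textsc{Peeling}}
\label{alg:peeling}
\begin{algorithmic}[1]
\STATE predict the product of the $k$ fetched values and observe $y_t$
\STATE if exactly one of the values is $0$, replace it by $y_t$ times the product of the others
\STATE if $w_t$ lists a sign for a fetched feature, store that sign in its row
\end{algorithmic}
\end{algorithm}

There are two versions.
\begin{enumerate}[a)]
\item \emph{Without dense state.} Here $M=0$. The features $(1,1),\dots,(k-1,1)$ start with value $1$, and all others with value $0$.
\item \emph{With dense state.} Here $M_0\le M\le d$, where $M_0=2\lceil\log_2(kd+1)\rceil$. All values start at $0$. The dense state is empty until all sign tables consistent with the past examples define the same product function. One such table is then fixed, by Gaussian elimination over $\mathbb F_2$. From then on, $w_t$ contains the address and the signs of a block of at most $\lfloor M/2\rfloor$ consecutive ranks in a field with the smallest $\lambda_f$. The block is chosen to maximize the sum of $p_g^2$ over its unknown features.
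\end{enumerate}
Neither version uses the hidden types except through the labels.

\section{Sample Complexity and Regret Analysis}
\label{sec:3}

Our main result says that the predictions are almost uncorrelated with the label until time of order $T_s(L)$, for any rank $s\ge L$ such that $\mu_s$ is small.

\begin{theorem}
\label{thm:lower}
Fix a click model of order at least $k\ge2$. There are constants $c,C>0$, depending only on the click model, with the following property. Take any frequencies $p$ and any row-local optimizer with parameters $(m,M)$. Let $T,L,s$ be positive integers such that
\[
m+M+\log_2(dT)\le L\le s\le d\qquad\text{and}\qquad T\le c\,T_s(L).
\]
Then, with probability at least $1-e^{-L}$,
\[
\big|\E[\hat y_t(y_t-\bar y)\mid\cF_{t-1}]\big|\le C\sqrt{\mu_s}\qquad\text{for all }t\in[T].
\]
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. The two terms in the denominator of $T_s(L)$ correspond to two ways of gaining ground once the $s$ most frequent features are known. First, $L$ bits prepared in advance can describe about $L$ further features. Each of them arrives with probability at most $p_s$ and adds frequency at most $p_s$. Second, a label is informative about a feature when $k-1$ of its partners are known, which has probability about $\mu_s^{k-1}$. The theorem shows that no encoding in the rows does better than these two mechanisms.

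The next theorem shows that both mechanisms can be realized. Its proof is given in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Consider the $k$-product with $k\ge2$ and any frequencies $p$, and let $0<\epsilon\le1/2$. \textsc{Peeling} always predicts either $0$ or the correct label, and its conditional probability of predicting the correct label never decreases. The expected number of rounds until this probability reaches $1-\epsilon$ is at most
\begin{align*}
&C'\Big(d+\sum_{s\in\{1,2,4,\dots\}:\ \mu_s\le\epsilon}T_s(0)\Big)&&\text{in version a)},\\
&C'\Big(\frac{\log d}{p_d}+\sum_{s\in\{M,2M,4M,\dots\}:\ \mu_s\le\epsilon}T_s(M)\Big)&&\text{in version b)},
\end{align*}
where $C'$ depends only on $k$ and $\epsilon$.
\end{theorem}

For the $k$-product, let $T^\star$ be the least $T$ for which some row-local optimizer with parameters $(m,M)$ achieves $\E[\hat y_Ty_T]\ge1/2$. In the corollaries below we set
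\[
L=m+M+3\lceil\log_2d\rceil ,
\]
and asymptotic notation refers to $d\to\infty$ with the click model fixed.

\begin{corollary}
\label{cor:uniform}
Let $p_g=1/d$ and $k\ge3$.
\begin{enumerate}[a)]
\item For every click model of order at least $k$ there are $c',C''>0$ such that, if $L\le d$, every row-local optimizer satisfies, with probability at least $1-e^{-L}$,
\[
\big|\E[\hat y_t(y_t-\bar y)\mid\cF_{t-1}]\big|\le C''\Big(\frac Ld\Big)^{\frac1{2(k-1)}}
\quad\text{for all }t\le c'd\Big(\frac dL\Big)^{\frac{k-2}{k-1}}.
\]
\item For the $k$-product, if $2\le m\le M$ and $M_0\le M\le d/\log^2d$, then
\[
T^\star=\Theta\Big(d\,(d/M)^{\frac{k-2}{k-1}}\Big).
\]
\end{enumerate}
\end{corollary}

For skewed frequencies the exponent decreases, and it reaches $1$ at a critical skew.

\begin{corollary}
\label{cor:zipf}
Consider the $k$-product with $k\ge2$ and $p_g\propto g^{-a}$ for a fixed $a\in[0,1)$. Suppose that $m\ge2$, $M\ge M_0$ and $m+M=d^{o(1)}$. Put
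\[
\rho=\min\{(k-2)(1-a),\ k(1-a)-1\},\qquad\rho_+=\max\{\rho,0\}.
\]
Then
\[
T^\star=d^{\gamma+o(1)},\qquad\text{where}\quad\gamma=1+\frac{\rho_+}{1+a+\rho_+}.
\]
In particular, $\gamma=1$ if and only if $k=2$ or $a\ge1-1/k$. In that case $d^{1+o(1)}$ examples suffice even with $M=0$.
\end{corollary}

Finally, we return to regret. For three fields and the absolute loss, let $\mathcal R_T$ be the regret against the best product of one-dimensional embeddings in $[-1,1]$. The quantity \eqref{eq:adagrad} is then at most $3\sqrt{dT}$.

\begin{corollary}
\label{cor:regret}
There is an absolute constant $c''>0$ such that, if $L\le c''d$, every row-local optimizer has $\E\mathcal R_T\ge T/2$ for all $T\le c''d^{3/2}/\sqrt L$ on the $3$-product with uniform frequencies. At the largest such $T$, its expected regret exceeds \eqref{eq:adagrad} by a factor $\Omega((d/L)^{1/4})$.
\end{corollary}

The corollaries are proved in Appendix~\ref{app:cor}.

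\section{Discussion}
\label{sec:4}

\paragraph{Locality vs.\ computation.}
Under the frequencies of Corollary~\ref{cor:zipf}, Gaussian elimination finds a noiseless product from $O(d\log d)$ examples in expectation (Appendix~\ref{app:upper}). If the party that computes the dense state could also overwrite one row of its own choice per round, it would finish in $kd$ further rounds. So the gap is caused by the way rows are accessed.

\paragraph{The dense state.}
When $\gamma>1$, the matching upper bound uses a dense state computed from the whole history. If the dense state has to be updated from its own $M$ bits and the current round only, the lower bound still holds, and so does the location of the threshold in Corollary~\ref{cor:zipf}. We do not determine the exponent in that smaller class. For the uniform $3$-product with $L=d^{o(1)}$, our results place it between $3/2$ and $2$.

\paragraph{Scope.}
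The lower bound uses fresh examples, independent fields with a common frequency profile, and finite precision. It concerns click models with no signal below order $k$. It does not cover repeated epochs, tables indexed by crosses of features, or row updates that use statistics of the current batch, as in batch normalization. The constants are not optimized, and we make no claim about particular datasets.

\section{Conclusion}
\label{sec:5}

We proved an unconditional lower bound for all one-pass optimizers that update an embedding table row-locally, and matched it for noiseless products under uniform and Zipf frequencies. For equally frequent features and small rows and dense weights, the data-dependent regret of convex adaptive methods cannot be extended to cubic interactions within this class. Sufficiently skewed frequencies remove the obstacle for noiseless products. It remains open to find the exponent when the dense weights are trained with bounded memory, and to treat correlated fields.

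\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Write $\mu=\mu_s$, $\sigma=\sigma_s$ and $\pi=p_s$. The hypotheses give
\begin{equation}
L\pi\le\mu,\qquad TL\pi^2\le c\mu,\qquad T\sigma\mu^{k-1}\le c\mu .
\label{eq:hyp}
\end{equation}
Features of rank at most $s$ form the \emph{head}, and the others form the \emph{tail}. We condition on the inputs of Algorithm~\ref{alg:generic} and on the types of the head. The maps and the initial rows are then deterministic, and the tail types remain independent with law $\nu$.

Let $n=|\Xi|$ and
\[
R=(n+1)^F,\qquad\theta=\frac{P_{\min}}{32nF},\qquad\beta=\frac\theta R .
\]
Below, $C_1,C_2,C_3\ge1$ are constants that depend only on the click model.

Define $x_{f,g}\in[-1,1]^\Xi$ by $x_{f,g}^{(\alpha)}=\mathbf 1[\xi_{f,g}=\alpha]-\nu(\alpha)$. For a given example we abbreviate $x_f=x_{f,g_f}$. Expanding the product in $\sum_{\alpha\in\Xi^F}P(y\mid\alpha)\prod_f\big(\nu(\alpha_f)+x_f^{(\alpha_f)}\big)$ gives
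\begin{equation}
P(y\mid\xi_{1,g_1},\dots,\xi_{F,g_F})
=P(y)+\sum_{|A|\ge k}\ \sum_{\alpha\in\Xi^A}P(y\mid\alpha)\prod_{f\in A}x_f^{(\alpha_f)} .
\label{eq:expand}
\end{equation}
The sets with $1\le|A|<k$ contribute nothing, because $P(y\mid\alpha)$ is then constant in $\alpha$ and the coordinates of $x_f$ sum to zero. The double sum has at most $R$ terms.

\subsection{Decoders}

Let $v_{f,g}^t$ be the record of $(f,g)$ after round $t$. A \emph{decoder} is a map $\psi$ from records to $[-1,1]^\Xi$ that returns $x_{f,g}$ on every record of a head feature $(f,g)$. Let $\psi_0$ be the decoder that returns $0$ on the tail. Put $\omega_g=p_g/\pi\le1$ for $g>s$, and $\omega_g=0$ for $g\le s$. The \emph{score} and the \emph{mass} of a decoder are
\begin{align*}
Q_t(\psi)&=\sum_{f,g}\omega_g\Big(\|x_{f,g}\|^2-\|x_{f,g}-\psi(v_{f,g}^t)\|^2\Big),\\
\kappa_t(\psi)&=\max_{f,\alpha}\sum_gp_g\,\psi^{(\alpha)}(v_{f,g}^t)^2\le1 .
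\end{align*}
Note that $Q_t(\psi_0)=0$ and $Q_t(\psi)\le nF/\pi$.

We next define the permitted modifications of $\psi$. Fix $t\in[T]$, a dense state $w$, a label $y$ and a field $f$. For a tuple $v$ of records, one from each field, let $v_f'$ be $v_f$ with its content replaced by $U_{t,f}(v,w,y)$, and put
\begin{equation}
h(v)=\psi(v_f')-\psi(v_f),\qquad
\Delta(v;x)=\|x-\psi(v_f)\|^2-\|x-\psi(v_f')\|^2 .
\label{eq:hDelta}
\end{equation}
Here $x$ ranges over the $n$ possible values of $x_{f,g}$. Let $g_f$ be the rank in $v_f$. A \emph{test} of $\psi$ on a field $f'$ is a real function of the record $v_{f'}$ that is obtained from one of
\[
\omega_{g_f}h^{(\alpha)}(v),\qquad\Delta(v;x),\qquad\sqrt\mu\;\Pi_t(v,w)
\]
by fixing $t,w,y,f,\alpha,x$ and the records of the fields other than $f'$.

The set $\cN(\psi)$ of \emph{neighbors} of $\psi$ contains the following decoders.
\begin{enumerate}[a)]
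\item The decoder $\psi$ itself.
\item The decoder obtained by halving $\psi$ on the tail.
\item For each test $\varphi$ of $\psi$ on a field $f'$, each $\alpha\in\Xi$ and each sign, the decoder obtained by adding $\pm\beta\varphi$ to $\psi^{(\alpha)}$ on the tail records of field $f'$ and clipping to $[-1,1]$.
\end{enumerate}
The set $\cN(\psi)$ depends neither on the tail types nor on the examples. There are $d2^m$ records per field, $2^M$ dense states and $T$ rounds, so $|\cN(\psi)|\le e^{C_1L}$. The \emph{gain} available to $\psi$ is
\[
G_t(\psi)=\max_{\psi'\in\cN(\psi)}Q_t(\psi')-Q_t(\psi)\ge0 .
\]

We use three lemmas, which are proved in Appendix~\ref{app:additional}. The first says that a decoder with small gain has errors that are nearly uncorrelated with its tests.

\begin{lemma}
\label{lem:gain}
Let $\varphi$ be a test of $\psi$ on field $f$, let $\alpha\in\Xi$, and let $\E_g$ denote the average over $g\sim p$. Then, for every $t$,
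\begin{equation}
2\Big|\E_g\Big[\big(x_{f,g}^{(\alpha)}-\psi^{(\alpha)}(v_{f,g}^t)\big)\varphi(v_{f,g}^t)\Big]\Big|
\le\frac{\pi G_t(\psi)}\beta+\beta\,\E_g\big[\varphi(v_{f,g}^t)^2\big].
\label{eq:test}
\end{equation}
Moreover, $\kappa_t(\psi)\le\mu+\pi\big(2Q_t(\psi)+4G_t(\psi)\big)$.
\end{lemma}

The second lemma says that the score of a fixed decoder grows slowly unless its gain or its mass is large. The order of the click model enters through the exponent $k-1$.

\begin{lemma}
\label{lem:drift}
For every fixed decoder $\psi$ and $0\le t<T$,
\[
\E\big[e^{\theta(Q_{t+1}(\psi)-Q_t(\psi))}\mid\cF_t\big]\le e^{\theta r_t(\psi)},
\quad\text{where }\ r_t(\psi)=C_2\Big(\pi G_t(\psi)+\frac\sigma\pi\kappa_t(\psi)^{k-1}\Big).
\]
\end{lemma}

A \emph{chain} of length $J\ge1$ is a sequence $(\psi_1,t_1),\dots,(\psi_J,t_J)$ with $\psi_j\in\cN(\psi_{j-1})$ for all $j\in[J]$ and $T\ge t_1\ge\dots\ge t_J=0$. Its \emph{fluctuations} are
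\begin{equation}
\zeta_j=\max_{t_{j+1}\le t\le t_j}\Big\{Q_{t_j}(\psi_j)-Q_t(\psi_j)-\sum_{i=t}^{t_j-1}r_i(\psi_j)\Big\}\ge0,
\qquad1\le j<J .
\label{eq:fluct}
\end{equation}
The third lemma pays for the description of a chain only once, and not once per time interval.

\begin{lemma}
\label{lem:chain}
With probability at least $1-e^{-L}$, every chain of every length $J$ satisfies
\[
Q_0(\psi_J)\le C_3LJ\qquad\text{and}\qquad\sum_{j<J}\zeta_j\le C_3LJ .
\]
\end{lemma}

\subsection{Carrying a Decoder Backward in Time}

If $\pi>1/(102C_2)$, then $\mu\ge\pi$ and the theorem is trivial for large $C$. So assume $\pi\le1/(102C_2)$, and set
\begin{gather*}
K=22C_3,\qquad c=\frac1{42C_2(6K)^{F-1}},\qquad B=\frac{K\mu}\pi,\\
\tau=\min\Big\{T,\Big\lfloor\frac1{102C_2\pi}\Big\rfloor\Big\},\qquad
H=\max\Big\{3C_3L,\ 6C_2\tau\frac\sigma\pi(6K\mu)^{k-1}\Big\}.
\end{gather*}
We have $T/\tau\le\max\{1,204C_2\pi T\}$ and $204C_2c\le1$. Hence \eqref{eq:hyp} gives $L\pi T/\tau\le\mu$, and
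\begin{equation}
\frac{7HT}\tau\le\frac\mu\pi\max\big\{21C_3,\ 42C_2(6K)^{k-1}c\big\}=\frac{21C_3\mu}\pi<B .
\label{eq:budget}
\end{equation}

We claim that, on the event of Lemma~\ref{lem:chain},
\begin{equation}
G_t(\psi_0)<B\qquad\text{for all }0\le t\le T.
\label{eq:claim}
\end{equation}
Suppose not. Then $Q_{t_1}(\psi_1)\ge B$ for some $t_1\le T$ and $\psi_1\in\cN(\psi_0)$. We extend $(\psi_1,t_1)$ to a chain. Along the way we split the current score $q_j=Q_{t_j}(\psi_j)$ into a \emph{floor} $b_j$ and a \emph{surplus} $X_j=q_j-b_j$, and maintain
\[
b_j\le B,\qquad X_j\ge H .
\]
Initially $b_1=B-H$. At step $j$, let $W$ be the set of times from $\max\{t_j-\tau,0\}$ to $t_j$. There are two cases.

\begin{enumerate}[a)]
\item \emph{Jump.} Suppose that $Q_t(\psi')\ge q_j+X_j$ for some $t\in W$ and $\psi'\in\cN(\psi_j)$. We set $(\psi_{j+1},t_{j+1})=(\psi',t)$ and $b_{j+1}=b_j$. Then $X_{j+1}\ge2X_j$.

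\item \emph{Pass.} Otherwise we set $\psi_{j+1}=\psi_j$, $t_{j+1}=\min W$ and $b_{j+1}=b_j-2\zeta_j-H/2$.

To bound the new surplus, let $D=\max_{t\in W}\big(q_j-Q_t(\psi_j)\big)\ge0$. Since no jump is available, every $t\in W$ satisfies
\[
G_t(\psi_j)\le X_j+D,\qquad Q_t(\psi_j)\le q_j+X_j\le B+2X_j .
\]
Lemma~\ref{lem:gain} then gives $\kappa_t(\psi_j)\le3K\mu+8\pi(X_j+D)$. So the mass is at most twice one of these two terms. As it is also at most $1$,
\[
\kappa_t(\psi_j)^{k-1}\le(6K\mu)^{k-1}+16\pi(X_j+D).
\]
Using $\sigma\le\pi$ and the definitions of $\tau$ and $H$, we obtain
\[
\sum_{i=t_{j+1}}^{t_j-1}r_i(\psi_j)
\le C_2\tau\Big(17\pi(X_j+D)+\frac\sigma\pi(6K\mu)^{k-1}\Big)
\le\frac{X_j+D+H}6 .
\]
By \eqref{eq:fluct} and $H\le X_j$, it follows that $D\le\zeta_j+X_j/3+D/6$. Hence $D\le2\zeta_j+X_j/2$. Since $q_{j+1}\ge q_j-D$,
\[
X_{j+1}\ge X_j-D+2\zeta_j+\frac H2\ge\frac{X_j+H}2\ge\max\Big\{\frac{X_j}2,\,H\Big\}.
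\]
\end{enumerate}

We stop after the first pass that ends at time $0$. Each earlier pass lowers the time by $\tau$ and leaves it positive. So the number $J_p$ of passes satisfies $J_p\le\lceil T/\tau\rceil\le2T/\tau$. A run of consecutive jumps is finite, because the floor is fixed, the surplus doubles and scores are bounded. The process therefore ends, with $J_p\ge1$.

Let $J_u$ be the number of jumps. The chain has length $J=1+J_u+J_p$. Since $2^z\ge1+z$ for every integer $z$,
\[
X_J\ge2^{J_u-J_p}H\ge(1+J_u-J_p)H,\qquad
b_J\ge B-H-\frac{J_pH}2-2\sum_{j<J}\zeta_j .
\]
We add these inequalities and apply Lemma~\ref{lem:chain}:
\[
B+J_uH-\frac32J_pH\le Q_0(\psi_J)+2\sum_{j<J}\zeta_j\le3C_3LJ\le(1+J_u+J_p)H .
\]
The number of jumps cancels. What remains is $B\le(1+\frac52J_p)H\le7HT/\tau$, which contradicts \eqref{eq:budget}. This proves \eqref{eq:claim}.

\subsection{From Decoders to Predictions}

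Fix $t\in[T]$ and condition on $\cF_{t-1}$. Suppose that $G_{t-1}(\psi_0)<B$. By \eqref{eq:expand}, $|\E[\hat y_t(y_t-\bar y)]|$ is bounded by a sum of at most $2R$ terms of the form $|\E[\hat y_t\prod_{f\in A}x_f^{(\alpha_f)}]|$ with $A\ne\emptyset$.

In such a term, pick $f\in A$ and fix the ranks in all other fields. The other factors $x_{f'}^{(\alpha_{f'})}$ become constants in $[-1,1]$, and $\sqrt\mu\,\hat y_t$ becomes a test of $\psi_0$ on field $f$. Split $x_f$ into $\psi_0(v_f)$ and $x_f-\psi_0(v_f)$. The first part vanishes on the tail, so it contributes at most $\mu$. By \eqref{eq:test}, the second part contributes at most
\[
\frac{\pi B/\beta+\beta\mu}{2\sqrt\mu}=\frac{K/\beta+\beta}2\sqrt\mu .
\]
Together with \eqref{eq:claim} and $\mu\le\sqrt\mu$, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Call a sign table $\xi'$ \emph{equivalent} to $\xi$ if it arises from $\xi$ by negating an even number of whole fields. Equivalent tables give the same labels.

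\paragraph{Waiting time in version b).}
Let $\xi'$ be any sign table. In each field, divide the features into two classes according to the sign of $\xi_{f,g}\xi'_{f,g}$. Let $j_f$ be the size of a class of smaller total frequency, and let $j=\max_fj_f$.

If $j=0$, then $\xi'$ is either equivalent to $\xi$ or wrong on every example. If $j\ge1$, condition on the ranks in all fields except one with $j_f=j$. This shows that $\xi'$ is wrong on a random example with probability at least $jp_d$. At most $(2(d+1)^j)^k$ tables have a given $j$. So the probability that a non-equivalent table fits $t\ge1$ examples is at most
\[
\sum_{j\ge1}\big((2d+2)^ke^{-p_dt}\big)^j .
\]
The expected waiting time is therefore $O(\log d/p_d)$. The table fixed at its end defines the true product function.

\paragraph{Correctness.}
In version a), the initial values agree with some table $\xi'$ equivalent to $\xi$. In version b), let $\xi'$ be the table that is fixed; before that time all values are $0$. By induction, all nonzero values agree with $\xi'$. Hence a prediction is $0$ or correct. It is correct with conditional probability $\prod_f\lambda_f$, which never decreases.

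\paragraph{Stages.}
Let $s_0=1$ in version a) and $s_0=M$ in version b). After the waiting time, if there is one, we consider a stage $s_0$, followed by a stage $s$ for each $s=2s_0,4s_0,\dots$ with $\mu_s\le\epsilon$. Stage $s$ lasts until $\min_f\lambda_f\ge\mu_s/2$.

In a round of stage $s$, let $f$ be a field with the smallest $\lambda_f$; in version b), take the one used by $w_t$. Then $\lambda_f<\mu_s/2$. Since $p_1\le\mu_s$, any increase of $\lambda_f$ in this round counts fully in
\[
\Phi=\sum_{f'}\min\{\lambda_{f'},2\mu_s\}\in[0,2k\mu_s].
\]
If the conditional expected increase of $\lambda_f$ is at least $\delta$ throughout the stage, optional stopping bounds the expected length of the stage by $2k\mu_s/\delta$. We have two bounds for $\delta$.

\begin{enumerate}[(i)]
\item \emph{Line 2 of Algorithm~\ref{alg:peeling}.} In field $f$, the unknown features of rank at most $s$ have at least as much total frequency as the known features of rank above $s$, because $\lambda_f\le\mu_s$. Each of the former has $p_g\ge p_s$, and each of the latter has $p_g\le p_s$. So the sum of $p_g^2$ over all unknown features is at least $\sigma_s$.

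For $s>s_0$, the previous stage gives $\lambda_{f'}\ge\mu_{s/2}/2\ge\mu_s/4$ for all $f'$. In the first stage of version a), we have $f=k$ and the same bound holds for $f'\ne f$. In these cases we may take $\delta=(\mu_s/4)^{k-1}\sigma_s$.

\item \emph{Line 3, in version b).} The unknown features of rank at most $s$ have total frequency at least $\mu_s/2$. By the Cauchy--Schwarz inequality, their sum of $p_g^2$ is at least $\mu_s^2/(4s)$. These ranks are covered by at most $\lceil3s/M\rceil\le4s/M$ blocks. So we may take $\delta=M\mu_s^2/(16s^2)\ge Mp_s^2/16$.
\end{enumerate}

It follows that a stage $s>s_0$ has expected length $O(T_s(0))$ in version a) and $O(T_s(M))$ in version b).

The first stage of version b) takes $O(M/\mu_M)=O(d)$ expected rounds, by (ii). The first stage of version a) takes $O(T_1(0))$ expected rounds if $\mu_1\le\epsilon$, by (i). If $\mu_1>\epsilon$, it takes $O(d)$ expected rounds. Indeed, field $k$ has unknown frequency at least $1/2$ during this stage, so the Cauchy--Schwarz inequality allows $\delta=\epsilon^{k-1}/(4d)$.

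\paragraph{Completion.}
The last stage $s$ has $\mu_{2s}>\epsilon$, so afterwards every $\lambda_f$ is at least $\epsilon/4$. As long as $\prod_f\lambda_f<1-\epsilon$, some field has unknown frequency at least $\epsilon/k$. Line 2 then raises $\sum_f\lambda_f$ by at least $(\epsilon/4)^{k-1}\epsilon^2/(k^2d)$ per round in expectation. This phase takes $O(d)$ expected rounds. Summing all phases and using $d\le1/p_d$ proves the theorem. \qed

\section{Additional Proofs}
\label{app:additional}

\subsection{Proof of Lemma~\ref{lem:gain}}

Write $e_g=x_{f,g}^{(\alpha)}-\psi^{(\alpha)}(v_{f,g}^t)$ and $\varphi_g=\varphi(v_{f,g}^t)$. Note that $e_g=0$ on the head. Consider the two neighbors that add $\pm\beta\varphi$ to coordinate $\alpha$. Clipping cannot lower the score, because $x_{f,g}^{(\alpha)}\in[-1,1]$. Hence, for both signs,
\[
\pi G_t(\psi)\ge\sum_{g>s}p_g\big(\pm2\beta e_g\varphi_g-\beta^2\varphi_g^2\big)
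\ge\pm2\beta\,\E_g[e_g\varphi_g]-\beta^2\,\E_g[\varphi_g^2].
\]
This is \eqref{eq:test}.

Next, let $S=\sum_{f,g}\omega_g\|\psi(v_{f,g}^t)\|^2$, and let $\psi'$ be $\psi$ halved on the tail. Each term of the score has the form $\omega_g(2\langle x,\psi\rangle-\|\psi\|^2)$, so $Q_t(\psi')=Q_t(\psi)/2+S/4$. Therefore $S\le2Q_t(\psi)+4G_t(\psi)$. The head contributes at most $\mu$ to $\kappa_t(\psi)$, and the tail contributes at most $\pi S$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

All expectations are conditional on $\cF_t$. Write $G=G_t(\psi)$ and $\kappa=\kappa_t(\psi)$. Let $g_f$ and $v_f$ be the ranks and records fetched in round $t+1$, and put $e_f=x_f-\psi(v_f)$. For each field $f$ and each possible label $y$, let $h_{f,y}$ and $\Delta_{f,y}$ be the quantities \eqref{eq:hDelta} for this round, with $w=w_{t+1}$ and $x=x_f$. Then
\[
Q_{t+1}(\psi)-Q_t(\psi)=\sum_f\omega_{g_f}\Delta_{f,y_{t+1}},\qquad
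\Delta_{f,y}=2\langle e_f,h_{f,y}\rangle-\|h_{f,y}\|^2 .
\]
All coordinates of $x_f$ and $\psi$ lie in $[-1,1]$, so
\begin{equation}
|\Delta_{f,y}|\le4n,\qquad\Delta_{f,y}^2\le16n\|h_{f,y}\|^2 .
\label{eq:Dbound}
\end{equation}
Put $V_{f,y}=\E[\omega_{g_f}\|h_{f,y}\|^2]$ and $V=\sum_{f,y}V_{f,y}$. By \eqref{eq:expand}, the expected change of the score is
\begin{equation}
\sum_{f,y}\Big(P(y)\,\E[\omega_{g_f}\Delta_{f,y}]
+\sum_{|A|\ge k}\sum_{\alpha\in\Xi^A}P(y\mid\alpha)\,
\E\Big[\omega_{g_f}\Delta_{f,y}\prod_{l\in A}x_l^{(\alpha_l)}\Big]\Big).
\label{eq:mean}
\end{equation}
We bound the two kinds of terms separately.

\paragraph{Terms without signal.}
Fix the ranks outside field $f$. Each $\omega_{g_f}h_{f,y}^{(\alpha)}$ is then a test on field $f$. We apply \eqref{eq:test}, sum over $\alpha\in\Xi$, average over the fixed ranks and use $\omega_{g_f}\le1$. This gives
\begin{equation}
\E[\omega_{g_f}\Delta_{f,y}]\le\frac{n\pi G}\beta-(1-\beta)V_{f,y}.
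\label{eq:nosignal}
\end{equation}

\paragraph{Terms with signal.}
Fix $A$ and $\alpha\in\Xi^A$, and let $A'=A\setminus\{f\}$. Then $k-1\le|A'|\le F-1$. Condition on $g_f$, and write $\E'$ for the resulting expectation. If $f\in A$, the factor $x_f^{(\alpha_f)}$ is now a constant in $[-1,1]$. For the other factors, with all indices ranging over $A'$, we have
\[
\prod_lx_l^{(\alpha_l)}
=\prod_l\psi^{(\alpha_l)}(v_l)
+\sum_le_l^{(\alpha_l)}\prod_{i<l}\psi^{(\alpha_i)}(v_i)\prod_{i>l}x_i^{(\alpha_i)} .
\]
Multiply this identity by $\Delta_{f,y}$ and apply $\E'$.

In the term indexed by $l$, fix all ranks except $g_l$. The factors other than $e_l^{(\alpha_l)}$ become constants in $[-1,1]$. Since $l\ne f$, the quantity $\Delta_{f,y}$ becomes a test on field $l$. By \eqref{eq:test}, this term has absolute value at most
\[
\frac{\pi G}{2\beta}+\frac\beta2\,\E'[\Delta_{f,y}^2].
\]

For the first product, the independence of the fields gives
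\[
\Big|\E'\Big[\Delta_{f,y}\prod_l\psi^{(\alpha_l)}(v_l)\Big]\Big|
\le\frac\beta2\,\E'[\Delta_{f,y}^2]+\frac1{2\beta}\prod_l\E\big[\psi^{(\alpha_l)}(v_l)^2\big]
\le\frac\beta2\,\E'[\Delta_{f,y}^2]+\frac{\kappa^{k-1}}{2\beta}.
\]

We add these at most $F$ bounds, multiply by $\omega_{g_f}$ and average over $g_f$. Using $\E[\omega_{g_f}]=\sigma/\pi\le1$ and \eqref{eq:Dbound}, we get
\begin{equation}
\Big|\E\Big[\omega_{g_f}\Delta_{f,y}\prod_{l\in A}x_l^{(\alpha_l)}\Big]\Big|
\le8nF\beta\,V_{f,y}+\frac F\beta\Big(\pi G+\frac\sigma\pi\kappa^{k-1}\Big).
\label{eq:signal}
\end{equation}

\paragraph{Exponential moment.}
Insert \eqref{eq:nosignal} and \eqref{eq:signal} into \eqref{eq:mean}. We have $P(y)(1-\beta)\ge\frac34P_{\min}$ and $8nF\beta R=\frac14P_{\min}$. Write $Y=Q_{t+1}(\psi)-Q_t(\psi)$. With $C_2=2F(n+RF)/\beta$, we obtain
\[
\E[Y]\le r_t(\psi)-\frac{P_{\min}}2V .
\]
By \eqref{eq:Dbound}, $|\theta Y|\le4nF\theta\le1$ and $\E[Y^2]\le16nFV$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
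\[
\E[e^{\theta Y}]\le1+\theta r_t(\psi)-\theta V\Big(\frac{P_{\min}}2-16nF\theta\Big)
=1+\theta r_t(\psi)\le e^{\theta r_t(\psi)} .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Fix a decoder $\psi$. For a tail feature, $z=\psi(v_{f,g}^0)$ is deterministic. The variable $\langle x_{f,g},z\rangle$ has mean zero and absolute value at most $\sqrt n\|z\|$. Hoeffding's lemma and $2n\theta\le1$ give
\[
\E\exp\big(\theta\omega_g(2\langle x_{f,g},z\rangle-\|z\|^2)\big)
\le\exp\big((2n\theta^2\omega_g^2-\theta\omega_g)\|z\|^2\big)\le1 .
\]
The tail types are independent, so $\E\,e^{\theta Q_0(\psi)}\le1$.

Now fix a chain, together with a time $t_j'\in[t_{j+1},t_j]$ for each $j<J$. Let
\[
Z=\sum_{j<J}\ \sum_{i=t_j'}^{t_j-1}\big(Q_{i+1}(\psi_j)-Q_i(\psi_j)-r_i(\psi_j)\big).
\]
Each time $i$ occurs at most once in this sum, with a deterministic decoder. Lemma~\ref{lem:drift} and the tower property give $\E\,e^{\theta Z}\le1$. The maximum of $Z$ over the times $t_j'$ is $\sum_{j<J}\zeta_j$.

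Since $T+1\le dT\le2^L$, the number of chains of length $J$ with such times is at most $(e^{C_1L}(T+1)^2)^J\le e^{(C_1+2)LJ}$. Take $C_3=(C_1+5)/\theta$. By Markov's inequality and a union bound, one of the two assertions fails for some chain with probability at most $2\sum_{J\ge1}e^{-3LJ}\le e^{-L}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:uniform}--\ref{cor:regret}}
\label{app:cor}

We use two observations. First, for $T\le d^2$ our choice of $L$ satisfies $L\ge m+M+\log_2(dT)$. On the $k$-product we have $\bar y=0$, so Theorem~\ref{thm:lower} gives
\begin{equation}
\E[\hat y_Ty_T]\le C\sqrt{\mu_s}+e^{-L}
\qquad\text{if }L\le s\le d\text{ and }T\le\min\{d^2,\,cT_s(L)\}.
\label{eq:expectation}
\end{equation}
Second, let $\bar T$ be one of the bounds of Theorem~\ref{thm:upper} for $\epsilon=1/4$. By Markov's inequality, the corresponding version of \textsc{Peeling} has $\E[\hat y_Ty_T]\ge\frac23\cdot\frac34=\frac12$ for $T\ge3\bar T+1$. Note also that $\mu_s\le1/4$ implies $s\le d/4$.

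\paragraph{Corollary~\ref{cor:uniform}.}
Let $\eta=(L/d)^{1/(k-1)}$ and $s=\lceil\eta d\rceil$. Then $L\le s\le d$, $\eta\le\mu_s\le2\eta$ and $\sigma_s\le1/d$. Hence
\[
T_s(L)\ge\frac\eta{(1+2^{k-1})L/d^2}=\frac{d\,(d/L)^{(k-2)/(k-1)}}{1+2^{k-1}} .
\]
The right side is at most $d^2$, so Theorem~\ref{thm:lower} gives a).

In b) we have $L=\Theta(M)=o(d)$, so \eqref{eq:expectation} gives the lower bound. For $s\le d/4$ we have $\sigma_s\ge1/(2d)$, and therefore
\[
T_s(M)\le\min\big\{sd/M,\ 2d\,(d/s)^{k-2}\big\}.
\]
Along $s=M,2M,4M,\dots$, the first expression increases geometrically and the second decreases geometrically. They have the same order at $s=d(M/d)^{1/(k-1)}$. So the sum in Theorem~\ref{thm:upper} is $O(d\,(d/M)^{(k-2)/(k-1)})$. The remaining term $d\log d$ is no larger, because $M\le d/\log^2d$ and $k\ge3$.

\paragraph{Corollary~\ref{cor:zipf}.}
Write $s=d^{1-u}$. Uniformly for $1\le s\le d/2$,
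\[
\mu_s=\Theta(d^{-u(1-a)}),\qquad p_s=\Theta(d^{-1+ua}),\qquad
\sigma_s=d^{-1+u\max\{2a-1,\,0\}+o(1)} .
\]
Substituting into \eqref{eq:Ts} gives $T_s(0)=d^{1+\rho u+o(1)}$. Likewise, both $T_s(L)$ and $T_s(M)$ equal $d^{\chi(u)+o(1)}$, where
\[
\chi(u)=\min\{2-(1+a)u,\ 1+\rho u\}.
\]
The maximum of $\chi$ on $[0,1]$ is $\gamma<2$. It is attained at $u=1/(1+a+\rho)$ if $\rho>0$, and at $u=0$ otherwise.

For each fixed $u\in(0,1)$, the rank $s=\lceil d^{1-u}\rceil$ satisfies $s\ge L$ for large $d$, and $\mu_s\to0$. So \eqref{eq:expectation} gives $T^\star\ge d^{\chi(u)-o(1)}$. By continuity of $\chi$, $T^\star\ge d^{\gamma-o(1)}$.

Conversely, $1/p_d=O(d)$, and the sums in Theorem~\ref{thm:upper} have $O(\log d)$ terms. So version b) gives $T^\star\le d^{\gamma+o(1)}$. If $\rho\le0$, version a) needs $d^{1+o(1)}$ examples. Finally, $\rho\le0$ holds exactly when $k=2$ or $a\ge1-1/k$.

\paragraph{Corollary~\ref{cor:regret}.}
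The true signs have zero loss, and $|\hat y_t-y_t|=1-\hat y_ty_t$. For small enough $c''$, Corollary~\ref{cor:uniform}~a) with $k=3$ gives
\[
\E[\hat y_ty_t]\le C''(L/d)^{1/4}+e^{-L}\le\frac12
\]
for all $t\le c''d^{3/2}/\sqrt L$, where we used $L\ge3$. Summing over $t$ yields $\E\mathcal R_T\ge T/2$. At the largest admissible $T$, the ratio of $T/2$ to $3\sqrt{dT}$ is $\frac16\sqrt{T/d}=\Omega((d/L)^{1/4})$. \qed

\end{document}
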